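\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Err}{\mathcal E}
\newcommand{\pch}{\phi_{\mathrm{ch}}}

\title{Computing $\alpha$-Potential Functions within a Logarithmic Factor of the Tightest in Pairwise Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an $N$-player game has an $\alpha$-potential function that is both efficiently computable and nearly as tight as the best of \emph{all} functions on the joint action space. We answer positively for pairwise games, which include all polymatrix and linear--quadratic network games. Our potential is defined through the value of a bilinear zero-sum game over $\lceil\log_2N\rceil$ auxiliary profiles. On every instance, its full-domain error is at most $7\lceil\log_2N\rceil+4$ times the optimum. When the convexified action sets are explicit polytopes, each evaluation is one linear program of polynomial size. We also give a distributed oracle in which each player uses only its own utility.

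Two lower bounds accompany this result. On dense random linear--quadratic networks, the optimal error and the error of our potential are both of order $\sqrt N$, whereas any class spanned by $d$ features fixed in advance has error $\Omega(N/\log(d+N))$. For general games accessed through $Q$ utility queries per evaluation, a loss of $\Omega(N/\log Q)$ is unavoidable once $N$ is large compared with $\log Q$.
\end{abstract}

\section{Introduction}

An $\alpha$-potential function tracks every unilateral change of utility in a game up to an error $\alpha$. It carries much of the theory of potential games~\cite{MS} over to general-sum games, with equilibrium and learning guarantees that degrade as $\alpha$ grows~\cite{COP,GLMSW,Rokade}. One would therefore like a potential whose error is close to the smallest possible value $\alpha^\star$.

In a finite game, $\alpha^\star$ is the value of a linear program~\cite{COP}, but that program has a variable for each of exponentially many action profiles. Analytical constructions avoid this cost by integrating along straight lines or by symmetrizing the interactions. They are available for smooth dynamic games~\cite{GLZ}, network games~\cite{Rokade}, and dynamic games with pairwise costs~\cite{PZ,HWZD}. Their error bounds are row sums of the interaction asymmetry, and on a star network their error exceeds $\alpha^\star$ by a factor of order $N$ (Remark~\ref{rem:examples}). NePPO~\cite{NePPO} learns a potential without requiring accuracy at all profiles.

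The closest work is that of Chen and Maheshwari~\cite{CM}, who pose the distributed computation of the tightest potential within a prescribed linear-in-parameters class. They allow general Lipschitz utilities and prove that a global tree search converges to the optimal \emph{value} for that class. They give no finite-budget bound on the full-domain error of the returned potential, and they do not bound the loss incurred by fixing the class. On a random $50$-player network game, their heuristic variant improves on the analytical potential by about $5\%$. This leaves open whether much tighter potentials exist for such games, and whether they can be computed.

We show that, for large $N$, they exist and can be computed, but that no feature class of polynomial size fixed in advance contains them. We define the potential implicitly. A profile is joined to a reference profile by a chain of auxiliary profiles confined to balls of doubling radii, and utility changes are added up along the chain. Minimizing this sum over chains is a nonconvex problem. The key step is to give the odd links to a minimizer and the even links to a maximizer. In a pairwise game the resulting problem is bilinear, and its value is still a good potential. We prove the following.

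\noindent\textbf{(1)}
For every pairwise game, the chain potential has full-domain error at most $(7\lceil\log_2N\rceil+4)\,\alpha^\star$ (Theorem~\ref{thm:main}). The factor does not depend on the number of actions, and the construction needs no estimate of $\alpha^\star$. For explicitly given polytopal action sets, including those of finite polymatrix games, the potential can be evaluated exactly in polynomial time. To our knowledge, this is the first polynomial-time construction for these games whose approximation factor is subpolynomial in $N$.

\noindent\textbf{(2)}
We give a distributed oracle for this potential. With $K$ iterations per evaluation, the function it computes satisfies the same full-domain bound up to an additive $\mathcal O(1/K)$ term whose dependence on $N$ is polynomial (Theorem~\ref{thm:oracle}).

\noindent\textbf{(3)}
In the random network model of~\cite{CM}, with noise level $\varepsilon$, the chain potential is with high probability within a constant factor of $\alpha^\star=\Theta(\varepsilon\sqrt N)$. Any $d$ features chosen independently of the network leave an error $\Omega(\varepsilon N/\log(d+N))$, so matching this accuracy takes $e^{\Omega(\sqrt N)}$ features (Theorem~\ref{thm:features}). Some structural assumption is also necessary for (1). For general binary-action games, an oracle making $Q$ utility queries can be forced to lose a factor $\Omega(N/\log Q)$ when $N$ is large compared with $\log Q$ (Theorem~\ref{thm:blackbox}).

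Several ingredients are classical. Closed paths as obstructions to a potential come from~\cite{MS,COP}, and potentials defined by optimizing over chains go back at least to Rockafellar~\cite{Rock}. Doubling radii are the usual device of chaining arguments. The oracle uses the extragradient method~\cite{Nem}, and the bound for feature classes uses Pisier's inequality~\cite{Pisier}. The query bound adapts the hidden-subset technique of~\cite{FMV} and is similar in spirit to lower bounds for local Lipschitz filters~\cite{JR}.

\paragraph*{Notation}
We write $\|\cdot\|_2$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The Euclidean projection onto a closed convex set $Z$ is $P_Z$. Logarithms without a base are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\section{Problem Formulation}
\label{sec:formulation}

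A game has players $\mathcal I=\{1,\ldots,N\}$ with $N\ge2$, nonempty action sets $\mathcal A_i$, and utilities $u_i$ on $\mathcal A=\prod_i\mathcal A_i$.

\begin{definition}[Full-domain error]
For $\phi:\mathcal A\to\R$, let
\[
\Err(\phi):=\sup\bigl|\phi(a')-\phi(a)-u_i(a')+u_i(a)\bigr|,
\]
where the supremum is over $i\in\mathcal I$ and $a,a'\in\mathcal A$ with $a_{-i}=a'_{-i}$. We call $\phi$ an $\alpha$-potential function if $\Err(\phi)\le\alpha$.
\end{definition}

We compare two optimal values:
\[
\alpha^\star:=\inf_{\phi:\mathcal A\to\R}\Err(\phi),
\qquad
p^\star(\psi):=\inf_{\theta\in\R^d}\Err(\langle\theta,\psi\rangle),
\]
where $\psi:\mathcal A\to\R^d$ is a feature map. The problem in~\cite{CM} restricts $\theta$ to a compact convex set, so its value is at least $p^\star(\psi)\ge\alpha^\star$. Our benchmark is $\alpha^\star$.

\begin{definition}[Pairwise game]
A game is pairwise if there are maps $\chi_i:\mathcal A_i\to\R^{n_i}$ with compact images, matrices $W_{ij}$, and functions $g_i,h_i$ such that
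\[
u_i(a)=g_i(a_i)+\sum_{j\ne i}\chi_i(a_i)^\top W_{ij}\,\chi_j(a_j)+h_i(a_{-i}).
\]
\end{definition}

Translating the maps $\chi_i$ changes only the functions $g_i$ and $h_i$, so we assume $0\in\chi_i(\mathcal A_i)$. Write $\chi(a)=(\chi_i(a_i))_i$. Let $W$ be the block matrix $(W_{ij})$ with $W_{ii}=0$, and set
\[
A:=\tfrac12(W-W^\top),\qquad \omega(z,w):=z^\top Aw.
\]
The form $\omega$ is antisymmetric. The usual symmetrized potential is
\[
\phi_0(a):=\sum_i g_i(a_i)+\tfrac12\chi(a)^\top W\chi(a).
\]
If player $i$ deviates from $a$ to $a'$, and $x=\chi(a)$, $x'=\chi(a')$, then expanding both sides gives
\begin{equation}
\label{eq:split}
u_i(a')-u_i(a)=\phi_0(a')-\phi_0(a)+\omega(x'-x,x).
\end{equation}
It remains to approximate the last term by the increment of a function.

The convexified action sets and their difference sets are
\[
X_i:=\operatorname{conv}\chi_i(\mathcal A_i),\qquad D_i:=X_i-X_i,
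\]
with products $X$ and $D=X-X$. Let $|\cdot|_i$ be the norm on $\operatorname{span}D_i$ whose unit ball is $D_i$, and define
\[
\|z\|:=\sum_{i\in\mathcal I}|z_i|_i .
\]
Thus $\|x'-x\|$ is a fractional count of the players who move. It is at most $1$ for a unilateral deviation, and at most $N$ for any $x,x'\in X$. Every $z$ with $\|z\|\le1$ belongs to $D$.

\begin{remark}[Examples]
\label{rem:examples}
Polymatrix games are pairwise, with $\chi_i(a_i)$ the indicator vector of $a_i$. Linear--quadratic network games are pairwise with $\chi_i(a_i)=a_i$. So are finite-horizon games in which each player independently controls its own finite Markov chain by a local policy and stage rewards are sums of two-player terms. There $\chi_i$ is the time-indexed occupancy measure.

The potential $\phi_0$ can be far from optimal. On $[-1,1]^N$, take $u_1=a_1\sum_{j>1}a_j$ and $u_j=0$ for $j>1$. Then $\Err(\phi_0)=N-1$, while $\alpha^\star\le\Err(u_1)=2$.
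\end{remark}

\section{Zero-Sum Chain Construction}
\label{sec:chain}

Throughout this section and the next, the game is pairwise. The benchmark $\alpha^\star$ enters our analysis through a single inequality.

\begin{lemma}[Two-coalition inequality]
\label{lem:coalition}
For all $z,w\in D$,
\[
|\omega(z,w)|\le2\alpha^\star\bigl(\|z\|+\|w\|\bigr).
\]
\end{lemma}

The reason is that two disjoint coalitions can move and return in turn. The utility changes along this closed path sum to a bilinear function of the two moves, whereas the length of the path is additive.

Let $m:=\lceil\log_2N\rceil$. For $x\in X$ and $1\le k\le m$, define
\[
r_k:=2^{k-1},\qquad B_k(x):=\{y\in X:\|y-x\|\le r_k\}.
\]
In a polymatrix game with $x$ a pure profile, $B_k(x)$ consists of the mixed profiles in which at most $r_k$ players deviate in expectation. For $y=(y_1,\ldots,y_m)\in X^m$, set $y_0:=x$, $y_{m+1}:=0$, and
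\[
F(x,y):=\sum_{k=0}^{m}\omega(y_k,y_{k+1}).
\]

\begin{definition}[Chain potential]
Let
\begin{equation}
\label{eq:Phi}
\Phi(x):=\min_{\substack{y_k\in B_k(x)\\ k\text{ odd}}}\ 
\max_{\substack{y_k\in B_k(x)\\ k\text{ even}}}F(x,y),
\end{equation}
where $1\le k\le m$ and the maximum is omitted if $m=1$. The chain potential is $\pch(a):=\phi_0(a)+\Phi(\chi(a))$.
\end{definition}

Each term of $F$ pairs an odd link with an even one. Hence $F$ is affine in the variables of either side, and~\eqref{eq:Phi} is a convex--concave problem over compact convex sets. To state a refined bound, we also define
\[
M(s):=\max\{|\omega(z,w)|:z,w\in D,\ \|z\|,\|w\|\le s\}.
\]

\begin{theorem}[Logarithmic optimality on every instance]
\label{thm:main}
For every pairwise game,
\begin{equation}
\label{eq:main}
\Err(\pch)\le\bigl(7\lceil\log_2N\rceil+4\bigr)\,\alpha^\star,
\end{equation}
and
\begin{equation}
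\label{eq:scales}
\Err(\pch)\le M(1)+\sum_{k=1}^m\frac{M(3r_k)}{r_k}.
\end{equation}
If $W$ and $x\in X$ are rational and each $X_i$ is a polytope given by rational inequalities, then $\Phi(x)$ is the value of a linear program of polynomial size.
\end{theorem}

\begin{proof}[Proof Sketch]
Let $\|x'-x\|\le1$. A point of $B_k(x)$ is brought into $B_k(x')$ by moving it at most a fraction $1/r_k$ of the way toward $x'$. By antisymmetry, the coefficient of $y_k$ in $F$ depends only on $y_{k+1}-y_{k-1}$, which has norm $\mathcal O(r_k)$. Lemma~\ref{lem:coalition} then shows that the move changes $F$ by $\mathcal O(\alpha^\star)$, whatever the other side plays. Replacing the endpoint $x$ by $x'$ contributes $\omega(x'-x,x)+\mathcal O(\alpha^\star)$, which is the term required by~\eqref{eq:split}. Summing over the $m$ links gives~\eqref{eq:main}. Appendix~\ref{app:chain} has the details.
\end{proof}

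Equivalently, the game in which every player has utility $\pch$ is an exact potential game, and its maximum pairwise difference~\cite{COP} from the given game is within a factor $\mathcal O(\log N)$ of the minimum.

\begin{remark}[Construction versus estimation]
\label{rem:estimate}
Theorem~\ref{thm:main} produces a nearly tightest potential, but not a numerical estimate of $\alpha^\star$. Its proof shows that $\alpha^\star$ is within a factor $\mathcal O(\log N)$ of the supremum of $|\omega(z,w)|/(\|z\|+\|w\|)$ over nonzero $z,w\in D$. For scalar linear--quadratic games this is a bipartite QP-Ratio problem. Bhaskara et al.~\cite{BCMV} approximate such problems within $\widetilde{\mathcal O}(N^{1/4})$ and show that their semidefinite relaxation cannot do substantially better. Problem~\eqref{eq:Phi} avoids this difficulty because it uses Lemma~\ref{lem:coalition} without having to certify it.
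\end{remark}

\section{Distributed Oracle}
\label{sec:oracle}

Suppose that the sets $X_i$ are public, that only player $i$ knows $g_i$ and $(W_{ij})_j$, and that the players communicate over a connected undirected graph. Rescale each $\chi_i$, and $W$ accordingly, so that $X_i$ has Euclidean diameter at most $1$. This leaves $\pch$ unchanged. Fix $\rho>0$ with $\rho\ge\|A\|_2$. For $W\ne0$ one may take $\rho=\|W\|_F$, whose square is a sum of local terms.

\subsection{Primal--Dual Formulation}

The constraints in~\eqref{eq:Phi} couple the players through only $m$ scalar budgets. For each link $k$, player $i$ keeps a pair $(y_{k,i},t_{k,i})$ in the local convex set
\[
Z_i:=\{(v,t):v\in X_i,\ |v-x_i|_i\le t\le1\}.
\]
All players share multipliers $\nu_k\in[0,\sqrt N]$. Write $\xi=(y,t,\nu)$, let $Z$ be the product of these domains, and define
\[
\mathcal L(\xi):=F(x,y)+\rho\sum_{k=1}^m(-1)^{k+1}\nu_k\Bigl(\sum_i t_{k,i}-r_k\Bigr).
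\]
The minimizer controls $(y_k,t_k)$ for odd $k$ and $\nu_k$ for even $k$. The maximizer controls the remaining variables. The associated descent--ascent field $G$ has components
\begin{equation}
\label{eq:field}
\begin{aligned}
G_{y_k}&=(-1)^{k+1}A(y_{k+1}-y_{k-1}),\\
G_{t_{k,i}}&=\rho\nu_k,\qquad
G_{\nu_k}=\rho\Bigl(r_k-\sum_i t_{k,i}\Bigr).
\end{aligned}
\end{equation}

\begin{algorithm}[t]
\caption{Distributed Chain Oracle}
\label{alg:oracle}
\begin{algorithmic}[1]
\Require Profile $a$ and budget $K\ge1$; set $x=\chi(a)$ and $\eta=1/(2\rho\sqrt N)$.
\State Initialize $\xi[0]$ with $y_k=x$, $t_k=0$, $\nu_k=0$
\For{$j=0,\ldots,K-1$}
  \State $\widetilde\xi[j]\gets P_Z\bigl(\xi[j]-\eta G(\xi[j])\bigr)$
  \State $\xi[j+1]\gets P_Z\bigl(\xi[j]-\eta G(\widetilde\xi[j])\bigr)$
\EndFor
\State $\bar\xi\gets K^{-1}\sum_{j<K}\widetilde\xi[j]$
\State \Return $\widehat\phi_K(a):=\phi_0(a)+\mathcal L(\bar\xi)$
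\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:oracle}, the projection $P_Z$ splits into local projections onto the sets $Z_i$ and clipping of the multipliers. Let $W^{(i)}$ be $W$ with every block row except the $i$th set to zero. Then
\[
Av=\sum_i\tfrac12\bigl(W^{(i)}-W^{(i)\top}\bigr)v,
\]
and player $i$ can compute the $i$th summand. The values $\phi_0(a)$ and $\mathcal L(\bar\xi)$ are likewise sums of local terms. Each iteration therefore takes a constant number of sum-and-broadcast passes along a spanning tree, with messages of $\mathcal O(m\sum_in_i)$ scalars.

\subsection{Finite-Time Analysis}

\begin{theorem}[Full-domain guarantee at a finite budget]
\label{thm:oracle}
For every pairwise game normalized as above and every $K\ge1$,
\[
\sup_{a\in\mathcal A}|\widehat\phi_K(a)-\pch(a)|\le\frac{3\rho mN^{3/2}}{K}.
\]
Consequently,
\[
\Err(\widehat\phi_K)\le(7m+4)\,\alpha^\star+\frac{6\rho mN^{3/2}}{K}.
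\]
\end{theorem}

\begin{proof}[Proof Sketch]
The function $F$ is $\rho\sqrt N$-Lipschitz in each link. The bounded multipliers therefore act as exact penalties, and the saddle value of $\mathcal L$ is $\Phi(x)$. The extragradient estimate then applies with constants independent of $x$. See Appendix~\ref{app:oracle}.
\end{proof}

The guarantee covers every unilateral deviation, although the algorithm never searches over deviations.

\section{Limits of Feature Classes and Black-Box Oracles}
\label{sec:limits}

\subsection{Linear--Quadratic Network Games}

We consider the random model used in the experiments of~\cite{CM}:
\begin{equation}
\label{eq:lq}
u_i(a)=-\tfrac12a_i^2+\zeta_ia_i+a_i\sum_{j\ne i}V_{ij}a_j,
\quad a_i\in[-1,1].
\end{equation}
The $\zeta_i$ are arbitrary, and the $V_{ij}$ are independent and uniform on $[1-\varepsilon,1+\varepsilon]$ with $\varepsilon>0$. Here $\phi_0$ is the analytical potential of~\cite{Rokade}, and $\Err(\phi_0)\le2\varepsilon N$.

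\begin{theorem}[Separation from prescribed classes]
\label{thm:features}
There are absolute constants $c,C>0$ such that the following hold for the game~\eqref{eq:lq}.
\begin{itemize}
\item[(i)] With probability at least $1-C/N$,
\[
c\varepsilon\sqrt N\le\alpha^\star\le\Err(\pch)\le C\varepsilon\sqrt N.
\]
\item[(ii)] Let $\psi:[-1,1]^N\to\R^d$, $d\ge1$, be any map that does not depend on $V$, and put $T:=N/\log(d+N)$. With probability at least $1-4e^{-cT^2}$,
\[
p^\star(\psi)\ge c\varepsilon T.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
For (i), a union bound gives $M(s)\le C\varepsilon s^{3/2}\sqrt{\log(2eN/s)}$, so the sum in~\eqref{eq:scales} is dominated by its last terms. Lemma~\ref{lem:coalition} gives the matching lower bound.

For (ii), regard the error of the best potential in the class as a function of the signs of the entries of $A$. It takes values in a normed space of dimension at most $d+N^2$. By Pisier's inequality, passing to the part that is linear in the signs costs a factor $\mathcal O(\log(d+N))$. A direct calculation shows that every potential depending linearly on the signs has expected error $\Omega(\varepsilon N)$. See Appendix~\ref{app:limits}.
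\end{proof}

Part (ii) requires no regularity of $\psi$, and the parameter $\theta$ may depend on $V$ arbitrarily. With polynomially many fixed features, even exact optimization improves on the analytical potential by at most a factor $\mathcal O(\log N)$. It stays a factor $\Omega(\sqrt N/\log N)$ above $\alpha^\star$. The chain potential escapes this bound because it depends nonlinearly on the network and lies in no small fixed space.

\subsection{General Utilities}

A \emph{$Q$-query oracle} draws a random seed once. Given a profile $a$, it computes a number $\phi(a)$ from $a$, the seed, and at most $Q$ adaptively chosen evaluations of $(u_1,\ldots,u_N)$. Computation is unrestricted. Methods with a training stage are covered by counting the training queries toward $Q$, since that stage can be replayed from the seed.

\begin{theorem}[Query lower bound]
\label{thm:blackbox}
Let $Q\ge1$, $s:=\lceil72\log(12Q)\rceil$, and $N\ge21s$. For every $Q$-query oracle there is a game on $\{0,1\}^N$ with $\alpha^\star\le1$ such that, with probability at least $1/3$ over the seed,
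\[
\Err(\phi)\ge\frac{N}{9s}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Two profiles differ on a hidden set of $s$ players. The utility changes between them sum to $\pm\Theta(N)$, but the utilities vanish wherever the oracle is likely to look from either profile. Its two outputs then carry no information about the sign. See Appendix~\ref{app:limits}.
\end{proof}

For $Q\ge2N$ this is tight up to a factor $\mathcal O(\log Q)$. Indeed, define $\phi(a)$ by summing utility changes along a path of $N$ deviations from a fixed profile $o$ to $a$. For any $\phi'$, this sum is within $N\Err(\phi')$ of $\phi'(a)-\phi'(o)$. Hence $\Err(\phi)\le(2N+1)\alpha^\star$.

\section{Conclusion}

In every pairwise game, one bilinear saddle problem per profile defines a potential whose error is within a factor $\mathcal O(\log N)$ of the best over all functions. The players can evaluate it from their own utilities with a finite-time, full-domain guarantee. Fixed feature classes of polynomial size cannot match this guarantee on random networks, and polynomially many utility queries cannot achieve it in general games. We do not know whether a constant factor is attainable in polynomial time for all pairwise games, or whether a polylogarithmic factor is attainable with explicitly given three-player interactions.

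\appendices

\section{Complete Proofs for Section~\ref{sec:chain}}
\label{app:chain}

\subsection{Proof of Lemma~\ref{lem:coalition}}

We first treat pure moves of disjoint coalitions. Take $b,b'\in\mathcal A$ and disjoint sets $I,J\subseteq\mathcal I$. Put $x=\chi(b)$. Let $\hat z$ and $\hat w$ be the restrictions of $\chi(b')-\chi(b)$ to $I$ and $J$, extended by zero.

Starting from $b$, switch the players of $I$ to their actions in $b'$ one at a time, and then do the same for $J$. Next switch the players of $I$ back in reverse order, and finally those of $J$ in reverse order. This closed path has $2(|I|+|J|)$ steps. Increments of any function $\phi$ sum to zero along it, so the deviators' utility changes sum to at most $2(|I|+|J|)\Err(\phi)$ in absolute value.

We compute the same sum from~\eqref{eq:split}. Let $v$ be the step of a player in $I$, taken from a point $x^\circ$. The player later takes the step $-v$ from $x^\circ+v+\hat w$. The two steps contribute
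\[
\omega(v,x^\circ)-\omega(v,x^\circ+v+\hat w)=-\omega(v,\hat w).
\]
For a player in $J$, the return step starts from $x^\circ+v-\hat z$, and the two steps contribute $\omega(v,\hat z)$. The total is $-\omega(\hat z,\hat w)+\omega(\hat w,\hat z)=-2\omega(\hat z,\hat w)$. Taking the infimum over $\phi$ gives
\begin{equation}
\label{eq:pure}
|\omega(\hat z,\hat w)|\le\alpha^\star(|I|+|J|).
\end{equation}

Now let $z,w\in D$. Independently for each player $i$, put $i$ in $I$ with probability $|z_i|_i/2$, in $J$ with probability $|w_i|_i/2$, and in neither set otherwise. The set $D_i$ is the convex hull of the vectors $\chi_i(b_i')-\chi_i(b_i)$. If $i\in I$, we may therefore draw $(b_i,b_i')$ from a finitely supported law under which this vector has mean $z_i/|z_i|_i$. If $i\in J$, use mean $w_i/|w_i|_i$. Otherwise use a fixed action.

Then $\EE\hat z=z/2$ and $\EE\hat w=w/2$. Distinct players are independent and $A_{ii}=0$, so $\EE\,\omega(\hat z,\hat w)=\omega(z,w)/4$. Moreover, $\EE(|I|+|J|)=(\|z\|+\|w\|)/2$. Taking expectations in~\eqref{eq:pure} proves the lemma. \qed

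\subsection{Proof of Theorem~\ref{thm:main}}

Let $\beta$ be the right-hand side of either~\eqref{eq:main} or~\eqref{eq:scales}. We show that
\begin{equation}
\label{eq:onesided}
\Phi(x')-\Phi(x)\le\omega(x'-x,x)+\beta
\end{equation}
whenever $x,x'\in X$ and $\|x'-x\|\le1$. Since $\omega(x-x',x')=-\omega(x'-x,x)$, exchanging $x$ and $x'$ gives the matching lower bound. Together with~\eqref{eq:split}, this yields $\Err(\pch)\le\beta$.

\emph{Step 1: two comparable chains.}
Let $\lambda_k:=1/(r_k+1)$. If $v\in B_k(x)$, then $\|v-x'\|\le r_k+1$. The point $v+\lambda_k(x'-v)$ lies in $X$ by convexity, and its distance from $x'$ is at most $(1-\lambda_k)(r_k+1)=r_k$. It therefore belongs to $B_k(x')$. The same holds with $x$ and $x'$ exchanged.

Let $(y_k)_{k\text{ odd}}$ attain the minimum defining $\Phi(x)$, and set
\[
y'_k:=y_k+\lambda_k(x'-y_k)\in B_k(x'),\qquad k\text{ odd}.
\]
Let $(y_k')_{k\text{ even}}$ maximize $F(x',\cdot)$ against these odd links over the sets $B_k(x')$, and set
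\[
y_k:=y_k'+\lambda_k(x-y_k')\in B_k(x),\qquad k\text{ even}.
\]
The choice of the even links of $y'$ gives $\Phi(x')\le F(x',y')$. The choice of the odd links of $y$ gives $\Phi(x)\ge F(x,y)$. Hence
\begin{equation}
\label{eq:compare}
\Phi(x')-\Phi(x)\le F(x',y')-F(x,y).
\end{equation}

\emph{Step 2: an identity.}
Recall that $y_0=x$, $y'_0=x'$, and $y_{m+1}=y'_{m+1}=0$. Put
\[
\delta_k:=y_k'-y_k,\qquad \bar y_k:=\tfrac12(y_k+y_k')\in X.
\]
By bilinearity,
\[
\omega(y'_k,y'_{k+1})-\omega(y_k,y_{k+1})
=\omega(\delta_k,\bar y_{k+1})+\omega(\bar y_k,\delta_{k+1}).
\]
We sum over $0\le k\le m$ and use antisymmetry, $\delta_{m+1}=0$, and $\omega(\delta_0,\bar y_0)=\omega(x'-x,x)$. This gives
\begin{align}
F(x',y')-F(x,y)
&=\omega(x'-x,x)+\omega(\delta_0,\bar y_1-\bar y_0)\notag\\
&\quad+\sum_{k=1}^m\omega(\delta_k,\bar y_{k+1}-\bar y_{k-1}).
\label{eq:identity}
\end{align}

\emph{Step 3: bounding the terms.}
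Set $r_0:=0$ and $r_{m+1}:=2^m\ge N$. For $0\le k\le m+1$,
\[
\|\bar y_k-\bar y_0\|\le\tfrac12\|y_k-x\|+\tfrac12\|y'_k-x'\|\le r_k.
\]
In particular, $\delta_0$ and $\bar y_1-\bar y_0$ lie in $D$ and have norm at most $1$. Thus
\[
|\omega(\delta_0,\bar y_1-\bar y_0)|\le M(1)\le4\alpha^\star.
\]
For $1\le k\le m$, the vector $w_k:=\bar y_{k+1}-\bar y_{k-1}$ lies in $D$ and satisfies
\[
\|w_k\|\le r_{k+1}+r_{k-1}\le\tfrac52r_k.
\]
Also $\delta_k=\lambda_kz_k$, where $z_k=x'-y_k$ for odd $k$ and $z_k=y_k'-x$ for even $k$. In both cases $z_k\in D$ and $\|z_k\|\le r_k+1$. Lemma~\ref{lem:coalition} gives
\[
|\omega(\delta_k,w_k)|
\le\frac{2\alpha^\star\bigl(r_k+1+\tfrac52r_k\bigr)}{r_k+1}\le7\alpha^\star.
\]
Since $\|z_k\|,\|w_k\|\le3r_k$, the same term is also at most $M(3r_k)/r_k$. Substituting either bound into~\eqref{eq:identity} and using~\eqref{eq:compare} proves~\eqref{eq:onesided}.

\emph{Step 4: the linear program.}
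Let $X_i=\{v:H_iv\le f_i\}$. For $t\ge0$, we have $|z_i|_i\le t$ if and only if $z_i=v-v'$ for some $v,v'$ with $H_iv\le tf_i$ and $H_iv'\le tf_i$. For $t=0$ this uses the boundedness of $X_i$. Hence $B_k(x)$ is the projection of a nonempty polytope with an explicit description of polynomial size.

The inner maximum in~\eqref{eq:Phi} is therefore a feasible, bounded linear program. Its constraints do not involve the odd links, and its objective coefficients are affine in them. Replacing it by its dual turns~\eqref{eq:Phi} into a single linear minimization over the lifted odd links and the dual variables. \qed

\section{Auxiliary Results}
\label{app:aux}

Besides the minimax theorem and the standard inequalities of Hoeffding, McDiarmid, and Khintchine, we use three published results.

\begin{lemma}[Extragradient method~\cite{Nem}]
\label{lem:eg}
Let $\mathcal L(\xi_-,\xi_+)$ be convex--concave on a product $Z$ of two compact convex sets. Suppose that $G=(\nabla_{\xi_-}\mathcal L,-\nabla_{\xi_+}\mathcal L)$ is $L$-Lipschitz and that $0<\eta\le1/(\sqrt2L)$. Then the average $\bar\xi$ of $K$ extragradient steps, formed as in Algorithm~\ref{alg:oracle}, satisfies
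\[
\max_{\xi_+}\mathcal L(\bar\xi_-,\xi_+)-\min_{\xi_-}\mathcal L(\xi_-,\bar\xi_+)
\le\frac{\operatorname{diam}(Z)^2}{2\eta K}.
\]
Here all distances are Euclidean.
\end{lemma}

\begin{lemma}[Pisier's inequality~\cite{Pisier,IRRRY}]
\label{lem:pisier}
Let $Y$ be a real normed space of dimension $n$, let $\sigma$ be uniform on $\{\pm1\}^\ell$, and let $R:\{\pm1\}^\ell\to Y$. Put $R_e:=\EE[\sigma_eR(\sigma)]$ for $1\le e\le\ell$. Then
\[
\Bigl(\EE\Bigl\|\sum_e\sigma_eR_e\Bigr\|_Y^2\Bigr)^{1/2}
\le C\log(n+1)\bigl(\EE\|R(\sigma)\|_Y^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{lemma}[Talagrand's inequality {\cite[Ch.~4]{Ledoux}}]
\label{lem:talagrand}
Let $\xi$ have independent coordinates in $[-\varepsilon,\varepsilon]$. Let $q$ be convex and $L$-Lipschitz in the Euclidean norm, and let $\mu$ be a median of $q(\xi)$. Then, for $\tau\ge0$,
\[
\Pr\bigl(|q(\xi)-\mu|\ge\tau\bigr)\le4e^{-\tau^2/(16\varepsilon^2L^2)}.
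\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:oracle}}
\label{app:oracle}

By the normalization, $\|z\|_2\le\|z\|$ on $\operatorname{span}D$, and $\|w\|_2\le\sqrt N$ for $w\in D$. Changing one link $y_k$ by $z$ changes $F$ by $\omega(z,y_{k+1}-y_{k-1})$. Hence $F$ is $\Lambda$-Lipschitz in each link with respect to $\|\cdot\|$, where $\Lambda:=\rho\sqrt N$.

We first identify the saddle value of $\mathcal L$. Fix any choice of the maximizer. For even $k$, let
\[
e_k:=\max\Bigl\{0,\sum_it_{k,i}-r_k\Bigr\}.
\]
Since $\|y_k-x\|\le r_k+e_k$, the segment from $y_k$ to $x$ contains a point $\widetilde y_k\in B_k(x)$ with $\|\widetilde y_k-y_k\|\le e_k$.

Let the minimizer respond as follows. For odd $k$, it takes links $y_k$ that are optimal in~\eqref{eq:Phi}, with $t_{k,i}=|y_{k,i}-x_i|_i$. For even $k$, it takes $\nu_k=\sqrt N$ if $e_k>0$ and $\nu_k=0$ otherwise. The odd penalty terms in $\mathcal L$ are then nonpositive. With $\widetilde y_k:=y_k$ for odd $k$,
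\[
\mathcal L(\xi)\le F(x,y)-\Lambda\sum_{k\text{ even}}e_k
\le F(x,\widetilde y)\le\Phi(x).
\]
Thus $\max\min\mathcal L\le\Phi(x)$. By the minimax theorem, the order of optimization in~\eqref{eq:Phi} may be reversed. The same argument with the two sides exchanged then gives $\min\max\mathcal L\ge\Phi(x)$. The function $\mathcal L$ is affine in the variables of either side, so the minimax theorem applies to it as well. Its saddle value is therefore $\Phi(x)$.

The affine field~\eqref{eq:field} acts separately on $y$ and on $(t,\nu)$, with Lipschitz constants at most $2\rho$ and $\rho\sqrt N$, respectively. Since $N\ge2$, we may take $L=\rho\sqrt{2N}$, and then $\eta=1/(\sqrt2L)$. Each of $y$, $t$, and $\nu$ contributes at most $mN$ to $\operatorname{diam}(Z)^2$. Lemma~\ref{lem:eg} bounds the duality gap by $3\rho mN^{3/2}/K$.

Both $\mathcal L(\bar\xi)$ and $\Phi(x)$ lie between the two terms that define this gap, which proves the first claim. The second follows from Theorem~\ref{thm:main} and
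\[
\Err(\widehat\phi_K)\le\Err(\pch)+2\sup_a|\widehat\phi_K(a)-\pch(a)|. \tag*{\qed}
\]

\section{Complete Proofs for Section~\ref{sec:limits}}
\label{app:limits}

In the game~\eqref{eq:lq}, we have $D=[-2,2]^N$ and $\|z\|=\frac12\sum_i|z_i|$. The entries $A_{ij}=(V_{ij}-V_{ji})/2$ with $i<j$ are independent and symmetric. They satisfy $|A_{ij}|\le\varepsilon$ and $\EE|A_{ij}|=\varepsilon/3$. We use the convention $\operatorname{sgn}0=1$.

\subsection{Proof of Theorem~\ref{thm:features}(i)}

For an integer $1\le s\le N$, let $\Sigma_s$ be the set of vectors in $\{0,\pm1\}^N$ with at most $s$ nonzero entries. Then $|\Sigma_s|\le(2eN/s)^s$, and $\{z\in D:\|z\|\le s\}$ is the convex hull of $2\Sigma_s$. Hence
\[
M(s)=4\max_{z,w\in\Sigma_s}|\omega(z,w)|.
\]
For fixed $z,w\in\Sigma_s$,
\[
\omega(z,w)=\sum_{i<j}A_{ij}(z_iw_j-z_jw_i).
\]
The squared coefficients sum to at most $\|z\|_2^2\|w\|_2^2\le s^2$. Hoeffding's inequality gives $\Pr(|\omega(z,w)|>\tau)\le2e^{-\tau^2/(2\varepsilon^2s^2)}$. By a union bound,
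\begin{equation}
\label{eq:Ms}
M(s)\le4\varepsilon s\sqrt{6s\log(2eN/s)}
\end{equation}
fails with probability at most $2(2eN/s)^{-s}$. The function $s\log(2eN/s)$ has derivative at least $\log2$ on $[1,N]$. These probabilities therefore sum to at most $2/(eN)$.

Assume that~\eqref{eq:Ms} holds for all $s$. We have $M(1)\le4\varepsilon$, $M(3r_k)=M(\min\{3r_k,N\})$, and $N/2\le r_m<N$. Thus~\eqref{eq:scales} gives
\begin{align*}
\Err(\pch)&\le4\varepsilon+C\varepsilon\sum_{k=1}^m\sqrt{r_k\log(2eN/r_k)}\\
&\le C\varepsilon\sqrt N\sum_{j\ge0}2^{-j/2}\sqrt{j+1}\le C\varepsilon\sqrt N.
\end{align*}

For the lower bound, partition the players into $I$ and $J$ with $|I|=\lfloor N/2\rfloor$, and let
\[
S:=\sum_{i\in I}\Bigl|\sum_{j\in J}A_{ij}\Bigr|.
\]
Take $z_i=2\operatorname{sgn}(\sum_{j\in J}A_{ij})$ on $I$ and $w_j=2$ on $J$, with all other entries zero. Lemma~\ref{lem:coalition} gives $4S\le2\alpha^\star N$.

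By Khintchine's inequality, applied conditionally on the magnitudes, and by Cauchy--Schwarz,
\[
\EE\Bigl|\sum_{j\in J}A_{ij}\Bigr|
\ge c\,\EE\Bigl(\sum_{j\in J}A_{ij}^2\Bigr)^{1/2}
\ge\frac{c\varepsilon}{3}\sqrt{|J|}.
\]
So $\EE S\ge c\varepsilon N^{3/2}$. The variable $S$ depends on at most $N^2/4$ independent entries, each of which can change it by at most $2\varepsilon$. McDiarmid's inequality gives $\Pr(S<\EE S/2)\le e^{-cN}$. Outside this event, $\alpha^\star\ge c\varepsilon\sqrt N$. \qed

\subsection{Proof of Theorem~\ref{thm:features}(ii)}

\emph{Step 1: a seminorm.}
We restrict attention to profiles in $\{\pm1\}^N$. For a function $f$ on this cube and an antisymmetric matrix $B$, define two functions on $\mathcal I\times\{\pm1\}^N$:
\begin{align*}
\partial f(i,x)&:=\tfrac12\bigl(f(1,x_{-i})-f(-1,x_{-i})\bigr),\\
v_B(i,x)&:=(Bx)_i.
\end{align*}
Neither depends on $x_i$. Let $U$ be the span of the $d$ restricted features and the monomials $x_i$ and $x_ix_j$ with $i<j$. Set
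\[
q(B):=\min_{f\in U}\|\partial f-v_B\|_\infty.
\]
This is a seminorm in $B$. On the cube, $\langle\theta,\psi\rangle-\phi_0$ belongs to $U$ up to an additive constant. Hence~\eqref{eq:split} gives
\begin{equation}
\label{eq:pq}
p^\star(\psi)\ge2q(A).
\end{equation}
The functions $\partial f-v_B$, with $f\in U$ and $B$ antisymmetric, form a space $Y$ of dimension at most $d+N^2$. We equip $Y$ with the supremum norm.

\emph{Step 2: linearization.}
For a pair $e=\{i,j\}$ with $i<j$, write $A_{ij}=\sigma_eb_e$ with $b_e=|A_{ij}|$. Let $E^e$ be the matrix with entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. Condition on the magnitudes $b_e$, so that the signs $\sigma_e$ are independent and uniform.

For each $\sigma$, choose $f_\sigma\in U$ attaining $q(A)$, and let $R(\sigma):=\partial f_\sigma-v_A\in Y$. Since $v_A=\sum_e\sigma_eb_ev_{E^e}$, the linear coefficients of $R$ are
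\[
R_e=\partial f_e-b_ev_{E^e},\qquad f_e:=\EE_\sigma[\sigma_ef_\sigma].
\]
We claim that
\begin{equation}
\label{eq:linear}
\EE_\sigma\Bigl\|\sum_e\sigma_eR_e\Bigr\|_\infty\ge\frac2N\sum_eb_e.
\end{equation}
For $i\ne j$, put $\gamma_{ij}:=\EE_x[x_jR_{\{i,j\}}(i,x)]$, with $x$ uniform on the cube. If $e=\{i,j\}$ and $i<j$, then
\[
\gamma_{ij}=\EE_x[x_ix_jf_e(x)]-b_e,\quad
\gamma_{ji}=\EE_x[x_ix_jf_e(x)]+b_e.
\]
Hence $|\gamma_{ij}|+|\gamma_{ji}|\ge2b_e$.

Fix $i$, and define a profile $x^\sigma$ by $x^\sigma_i=1$ and $x^\sigma_j=\sigma_{\{i,j\}}\operatorname{sgn}\gamma_{ij}$ for $j\ne i$. Then $x^\sigma_{-i}$ is uniform. If $i\notin e$, the sign $\sigma_e$ is independent of $x^\sigma$, so $\EE_\sigma[\sigma_eR_e(i,x^\sigma)]=0$. If $e=\{i,j\}$, this expectation equals $|\gamma_{ij}|$. Evaluating at $(i,x^\sigma)$ shows that the left side of~\eqref{eq:linear} is at least $\sum_{j\ne i}|\gamma_{ij}|$. Averaging over $i$ proves the claim.

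Now apply Lemma~\ref{lem:pisier}, using $\|R(\sigma)\|_\infty=q(A)$ and $\log(d+N^2+1)\le2\log(d+N)$. We obtain
\[
\bigl(\EE_\sigma q(A)^2\bigr)^{1/2}\ge\frac{c}{N\log(d+N)}\sum_eb_e.
\]
Averaging over the magnitudes with Jensen's inequality and $\EE b_e=\varepsilon/3$ gives an absolute constant $c_1>0$ with
\begin{equation}
\label{eq:second}
\bigl(\EE q(A)^2\bigr)^{1/2}\ge c_1\varepsilon T.
\end{equation}

\emph{Step 3: concentration.}
We show that $q(B)\le2\|B\|_F$. Every nonempty $S\subseteq\mathcal I$ contains a player $i$ with
\[
\sum_{j\in S}|B_{ij}|\le\frac1{|S|}\sum_{k,j\in S}|B_{kj}|\le\|B\|_F.
\]
Starting from $S=\mathcal I$, remove such players one at a time, and write $i\prec j$ if $i$ is removed before $j$. The function $f=\sum_{i\prec j}B_{ji}x_ix_j$ belongs to $U$ and satisfies
\[
(\partial f-v_B)(i,x)=-2\sum_{j:\,i\prec j}B_{ij}x_j.
\]
This proves the bound.

Thus $q$ is a convex, $2\sqrt2$-Lipschitz function of $(B_{ij})_{i<j}$. If $\mu$ is a median of $q(A)$, Lemma~\ref{lem:talagrand} gives
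\begin{equation}
\label{eq:tail}
\Pr\bigl(|q(A)-\mu|\ge\tau\bigr)\le4e^{-\tau^2/(128\varepsilon^2)}.
\end{equation}
Integrating yields $\EE(q(A)-\mu)^2\le512\varepsilon^2$. By~\eqref{eq:second}, $\mu\ge(c_1T-23)\varepsilon$.

If $c_1T\ge46$, then $\mu\ge c_1\varepsilon T/2$. The result follows from~\eqref{eq:pq} and from~\eqref{eq:tail} with $\tau=c_1\varepsilon T/4$. If $c_1T<46$, the stated probability bound is nonpositive once $c$ is small enough, and there is nothing to prove. \qed

\subsection{Proof of Theorem~\ref{thm:blackbox}}

\emph{The game.}
Choose independently and uniformly a profile $x\in\{0,1\}^N$, a set $S$ of $s$ players, and a sign $\sigma$. Let $x'$ be $x$ with the coordinates in $S$ flipped. For a profile $a$, let $p(a)$ and $q(a)$ be the fractions of coordinates in $S$ and outside $S$, respectively, at which $a$ differs from $x$. With $H:=(N-s)/8$, define
\[
\Psi(a):=\sigma H\cdot P_{[0,1]}\bigl(3p(a)-1\bigr)\cdot P_{[0,1]}\bigl(1-8q(a)\bigr).
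\]
Let $u_i(a):=\Psi(a)-\Psi(x_i,a_{-i})$ for $i\in S$, and $u_j:=0$ for $j\notin S$.

The function $\Psi$ tracks deviations by players in $S$ exactly. A deviation by any other player changes $\Psi$ by at most $8H/(N-s)=1$. Hence $\alpha^\star\le1$.

Along a path of $s$ deviations from $x$ to $x'$, the utility changes sum to $\Psi(x')-\Psi(x)=\sigma H$. So every $\phi$ satisfies
\begin{equation}
\label{eq:path}
s\,\Err(\phi)\ge|\phi(x')-\phi(x)-\sigma H|.
\end{equation}

\emph{Where the utilities are nonzero.}
If some $u_i(a)\ne0$, then $q(a)<1/8$, $p(a)>1/3$, and $p(a)-1/s<2/3$. Since $s\ge12$, both $p(a)$ and $1-p(a)$ are then at least $1/4$. Since $s\le N/21$, the Hamming distance from $a$ to each of $x$ and $x'$ is at most $(N-s)/8+s\le N/6$.

\emph{What the oracle sees.}
Fix the seed, and let $\phi^0$ be the function that the oracle computes when every query is answered by zero. Given $x$, the queries of this run on input $x$ do not depend on $S$.

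Consider one such query $a$. If its distance from $x$ exceeds $N/6$, its true answer is zero. Otherwise, $p(a)$ is the mean of $s$ samples drawn without replacement from a $0$--$1$ population of mean at most $1/6$. Hoeffding's inequality, which also holds for sampling without replacement~\cite{Hoeffding}, gives
\[
\Pr\bigl(p(a)\ge1/4\bigr)\le e^{-2s/12^2}\le\frac1{12Q}.
\]
The profile $x'$ is also independent of $S$. The same argument therefore applies to the run on input $x'$, with $1-p(a)$ in place of $p(a)$. With probability at least $5/6$, every query in these two runs has true answer zero. In that case $\phi(x)=\phi^0(x)$ and $\phi(x')=\phi^0(x')$.

The sign $\sigma$ is independent of $\phi^0(x')-\phi^0(x)$, so their product is nonpositive with probability at least $1/2$. Both events hold with probability at least $1/3$, and then~\eqref{eq:path} gives
\[
\Err(\phi)\ge\frac Hs\ge\frac{N}{9s}.
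\]
This holds for every seed. Averaging over the seed, and then fixing a suitable triple $(x,S,\sigma)$, yields a single game on which the bound holds with probability at least $1/3$ over the seed. \qed

\end{document}
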